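# How Fast Can a Domain of Fixed-time Stability Grow with the Input Bound?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a controllable linear system with inputs bounded by $U$, the set of states that can be steered to the origin in a given time scales linearly with $U$. We show that fixed-time Lyapunov designs fall short of this rate when the controllability index $\nu$ is at least two. The radius $\rho(U)$ certified by any one Lyapunov function keeps $\int(\rho(U)/U)^{1/\nu}\,dU/U$ below a constant, whatever slack is used. Conversely, every nondecreasing profile for which this integral is small enough can be certified. For Lyapunov functions with a fixed quadratic lower bound, the best radius certified by the Garg–Panagou condition with exponents $1\pm1/\mu$ has order $U^{(\mu+2-2\nu)/(\mu+2)}$ if $\mu>2\nu-2$, and is bounded if $\mu<2\nu-2$. For single-input systems of order at least two, a loss also occurs in the closed loop. A continuous semialgebraic feedback that satisfies a fixed-time Lyapunov inequality, once clipped at $U$, meets a given deadline only from a set of volume $o(U^n)$. An example shows that this last statement fails with two inputs.

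## I. Introduction

A control Lyapunov function turns a convergence requirement into an inequality that is linear in the input. The inequality can be placed in a quadratic program (QP) together with actuator limits [2]. This makes the design modular, since the same Lyapunov function can be kept when the actuator changes.

Fixed-time stability (FxTS) asks for a settling time that is bounded uniformly in the initial state, and it is usually proved with a superlinear Lyapunov inequality [3], [4]. Garg and Panagou [1] add a linear slack term to this inequality, which keeps the QP feasible under input bounds. They express a domain of FxTS through the slack, and give numerical evidence that it expands with the input bound. The work in [5] studies this dependence further and adds safety constraints. Among recent results, [6] computes a feasible deadline for a given barrier function and input bound, [7] obtains semi-global prescribed-time stabilization by letting the deadline grow with the domain, and [8] bounds the accuracy attainable with a finite gain budget. To our knowledge, the best rate at which the domain can expand has not been determined.

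In this paper, we study that rate for controllable linear systems and a fixed deadline. These systems belong to the class treated in [1], and the largest possible domain for them is proportional to the input bound $U$. For controllability index $\nu\ge2$, we characterize, up to a constant factor, the growth profiles that one Lyapunov function can certify. For instance, a radius of order $U/\ln^\gamma U$ is possible exactly when $\gamma>\nu$. Under the quadratic lower bound used for robustness in [1], the loss becomes a power of $U$, and for small $\mu$ the certified radius stays bounded. We then leave certificates aside and bound the true domain of clipped, continuous, semialgebraic fixed-time feedbacks with one input.

The mechanisms are related to peaking [9] and to the failure of saturated linear feedback on integrator chains [10]. Our constructions use the nested ellipsoids of Korobov [11] and of Polyakov, Efimov and Perruquetti [12]. The closed-loop proof ends with an avoidance argument of the type given by Aizenman [13].

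## II. Mathematical Preliminaries

**Notations**: We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B(r)$ for the closed ball of radius $r$ about the origin, and $\operatorname{vol}$ for outer Lebesgue measure. We set $\operatorname{sat}_U(v)=\max\{-U,\min\{U,v\}\}$. The letter $C$ denotes constants that are independent of $U$ and may change from line to line.

Consider the system
$$\dot x=Ax+Bu,\qquad x\in\mathbb R^n,\quad \|u\|_\infty\le U,\tag{1}$$
with $(A,B)$ controllable, and fix a deadline $T>0$. Let $\mathcal C(U)$ be the set of states that can be steered to the origin by time $T$. It is a compact neighborhood of the origin, and $\mathcal C(U)=U\mathcal C(1)$.

The controllability index $\nu$ is the least integer with $\operatorname{rank}[B,\dots,A^{\nu-1}B]=n$. **We assume $\nu\ge2$**, that is, $\operatorname{rank}B<n$. Fix a unit vector $h$ with $h^TA^iB=0$ for $0\le i\le\nu-2$. The output $w=h^Tx$ satisfies
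$$w^{(i)}=h^TA^ix\quad(i<\nu),\qquad w^{(\nu)}=h^TA^\nu x+h^TA^{\nu-1}Bu.\tag{2}$$

A *candidate* is a continuous, positive definite, proper function $V:\mathbb R^n\to\mathbb R$ that is $C^1$ away from the origin. Differentiability at the origin, which [1] assumes, plays no role in settling-time estimates.

**Definition 1.** A level $c\ge0$ of $V$ is *certified at $U$* if there is a continuous rate $\beta:(0,c]\to(0,\infty)$ with $\int_0^c dv/\beta(v)\le T$ and
$$\min_{\|u\|_\infty\le U}\nabla V(x)^T(Ax+Bu)\le-\beta(V(x))\quad\text{whenever }0<V(x)\le c.\tag{3}$$
The union of the corresponding sets $\{V\le c\}$ is denoted $D_V(U)$, and $\rho_V(U)=\sup\{r:\mathbb B(r)\subset D_V(U)\}$.

The rate may depend on $U$ in any way. The QP of [1] uses the rates
$$\beta(v)=\alpha v^{1+1/\mu}+\alpha v^{1-1/\mu}-\delta_1v,\qquad \alpha=\frac{\mu\pi}{2T},\quad\mu>1,\tag{4}$$
where $\delta_1\in\mathbb R$ bounds the slack. For $\delta_1=0$ we have $\int_0^\infty dv/\beta(v)=T$.

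The minimizers in (3) form an upper semicontinuous map with compact convex values. Hence each point of a certified sublevel set starts a solution of (1) with $\dot V\le-\beta(V)$. It reaches the origin by time $T$, and we continue it with $u=0$. We call this a *descent trajectory*. In particular, $D_V(U)\subset\mathcal C(U)$. A certified level remains certified if it is lowered or if $U$ is raised.

We also need the Landau–Kolmogorov inequality on the half-line.

**Lemma 1** ([14]). *For each $\nu\ge2$ there is $L_\nu$ such that every bounded $w:[0,\infty)\to\mathbb R$ with Lipschitz $w^{(\nu-1)}$ satisfies*
$$\sup|\dot w|\le L_\nu\,(\sup|w|)^{1-1/\nu}\,(\operatorname{ess\,sup}|w^{(\nu)}|)^{1/\nu}.$$

## III. Main Results

**An integral constraint**: A sublevel set that a weak actuator can keep invariant contains no state at which $w$ moves quickly. A stronger actuator that uses the same $V$ must respect this limit while it passes through the set. Summing the resulting delays gives the first result.

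**Theorem 1.** *Let $\nu\ge2$. There is $\overline K$, depending only on $A,B,T$, such that every candidate $V$ satisfies*
$$\int_0^\infty\Big(\frac{\rho_V(U)}{U}\Big)^{1/\nu}\frac{dU}{U}\le\overline K.\tag{5}$$
*The same holds with $\rho_V(U)$ replaced by the larger quantity $X_V(U)=\sup_{x\in D_V(U)}|h^Tx|$.*

*Proof.* Put $X(c)=\max_{V(x)\le c}|h^Tx|$, and let $c$ be certified at $U$. A descent trajectory from $\{V\le c\}$ stays in that set, which lies in $U\mathcal C(1)$. Along it, $|w|\le X(c)$ and, by (2), $|w^{(\nu)}|\le CU$. Lemma 1 gives
$$|h^TAx|\le C_1X(c)^{1-1/\nu}U^{1/\nu}\quad\text{on }\{V\le c\},\tag{6}$$
where $C_1$ depends only on $A,B,T$.

Take $U_1<\dots<U_N$ and levels $c_1\le\dots\le c_N$, with $c_j$ certified at $U_j$. Let $\beta$ be a rate for $c_N$ at $U_N$. Put $c_0=0$ and $t_j=\int_{c_{j-1}}^{c_j}dv/\beta(v)$, so that $\sum_jt_j\le T$.

Start a descent trajectory *for the largest bound $U_N$* at a point that attains $X(c_j)$. It stays in $\{V\le c_j\}$ and enters $\{V\le c_{j-1}\}$ within time $t_j$. Since $\dot w=h^TAx$ does not involve the input, (6) applies with $U_j$, and
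$$X(c_j)-X(c_{j-1})\le C_1X(c_j)^{1-1/\nu}U_j^{1/\nu}t_j .$$
Let $Y_j=X(c_j)^{1/\nu}$. The left side is at least $Y_j^{\nu-1}(Y_j-Y_{j-1})$, so $(Y_j-Y_{j-1})U_j^{-1/\nu}\le C_1t_j$. Summation by parts, with $Y_0=0$ and $U_{N+1}=\infty$, yields
$$C_1T\ge\sum_{j=1}^NY_j\big(U_j^{-1/\nu}-U_{j+1}^{-1/\nu}\big)=\frac1\nu\sum_{j=1}^NY_j\int_{U_j}^{U_{j+1}}U^{-1/\nu}\frac{dU}U .$$
Taking the supremum over the levels replaces $Y_j$ by $X_V(U_j)^{1/\nu}$. Since $X_V$ is nondecreasing, the supremum over partitions gives the claim with $\overline K=\nu C_1T$. ∎

**Remark 1.** The assumption $\nu\ge2$ is needed. For $\dot x=u$ and $V=x^2$, the rate $2U\sqrt v$ certifies all of $\mathcal C(U)$.

Replacing the origin by a goal set does not remove the obstruction. Suppose that $V$ vanishes exactly on a compact set that inputs of size $U_0>0$ can keep invariant. The proof applies for $U\ge U_0$, with an additional term $Y_0U_0^{-1/\nu}$. Hence the integral over $[U_0,\infty)$ is still finite.

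**Sharpness**: The converse rests on the following construction, proved in Appendix I.

**Lemma 2.** *Let $0<\eta<1/\nu$. There are $\varepsilon,a_1,a_2>0$, depending only on $A,B,T,\eta$, with the following property. Let $\mu>1$, and let $s:\mathbb R\to(0,\infty)$ be $C^1$ with $|s'|\le\eta s$ and $\|s\|_1:=\int_{\mathbb R}s\le\varepsilon$. Put*
$$c(\ell)=\tan^\mu\Big(\frac{\pi}{2\|s\|_1}\int_{-\infty}^\ell s\Big).$$
*Then there is a candidate $V$ such that, for every $\ell\in\mathbb R$, the level $c(\ell)$ is certified at $U=e^\ell$ by the rate (4) with $\delta_1=0$, and*
$$\mathbb B\big(a_1e^\ell s(\ell)^\nu\big)\subset\{V\le c(\ell)\}\subset\mathbb B\big(a_2e^\ell s(\ell)\big).\tag{7}$$

**Theorem 2.** *Let $\nu\ge2$. There is $\underline K>0$, depending only on $A,B,T$, with the following property. If $\rho:(0,\infty)\to[0,\infty)$ is nondecreasing and*
$$\int_0^\infty\Big(\frac{\rho(U)}U\Big)^{1/\nu}\frac{dU}U\le\underline K,$$
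*then one candidate $V$ satisfies $\rho_V(U)\ge\rho(U)$ for all $U$. The rate can be taken to be (4), with $\delta_1=0$ and any prescribed $\mu>1$.*

*Proof.* We may assume $\rho\not\equiv0$. Let $\eta=1/(2\nu)$ and $g(\ell)=(e^{-\ell}\rho(e^\ell))^{1/\nu}$, and define
$$s(\ell)=a_1^{-1/\nu}\int_{\mathbb R}g(r)\operatorname{sech}(\eta(\ell-r))\,dr .$$
Then $|s'|\le\eta s$ and $\|s\|_1\le a_1^{-1/\nu}(\pi/\eta)\underline K$. Choose $\underline K$ so that this bound equals $\varepsilon$.

Monotonicity of $\rho$ gives $g(\ell+r)\ge e^{-r/\nu}g(\ell)$ for $r\ge0$. Since $\operatorname{sech}(\eta r)\ge e^{-\eta r}$, we obtain
$$a_1^{1/\nu}s(\ell)\ge\tfrac{2\nu}{3}g(\ell)\ge g(\ell).$$
Thus $a_1e^\ell s(\ell)^\nu\ge\rho(e^\ell)$, and Lemma 2 completes the proof. ∎

Arbitrary rates and slacks therefore gain at most a constant factor over what a suitable candidate certifies with no slack.

**Corollary 1.** *Let $\nu\ge2$.*

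1. *Every candidate has $\rho_V(U)=o(U)$ and $\operatorname{vol}D_V(U)=o(U^n)$ as $U\to\infty$.*
2. *There exist a candidate and $\theta>0$ with $\rho_V(U)\ge\theta U/\ln^\gamma U$ for all large $U$ if and only if $\gamma>\nu$.*
3. *For all $U_0>0$ and $\Lambda\ge1$,*
$$\Big(\frac{\underline K}{\nu+\ln\Lambda}\Big)^\nu\le\sup_V\ \inf_{U_0\le U\le\Lambda U_0}\frac{\rho_V(U)}U\le\Big(\frac{\overline K}{\nu+\ln\Lambda}\Big)^\nu .$$

*Proof.* By monotonicity, $\nu(X_V(U)/U)^{1/\nu}$ is at most the tail beyond $U$ of the convergent integral in Theorem 1. Together with $D_V(U)\subset U\mathcal C(1)$, this gives part 1. Part 2 follows from the two theorems, since $\int^\infty\ell^{-\gamma/\nu}d\ell$ converges exactly when $\gamma>\nu$. For part 3, use the profile that vanishes below $U_0$ and equals $\theta\min\{U,\Lambda U_0\}$ elsewhere. Its integral is $\theta^{1/\nu}(\nu+\ln\Lambda)$. ∎

**Quadratic growth**: The robustness result [1, Corollary 1] assumes a quadratic lower bound on $V$. Under that assumption the loss is larger, even if $V$ is redesigned for each $U$.

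**Theorem 3.** *Let $\nu\ge2$, $\mu>1$ and $\lambda>0$. Consider all candidates with $V(x)\ge\lambda\|x\|^2$, and all their levels that are certified at $U$ by (4) for some $\delta_1\in\mathbb R$. Let $\rho^\star(U)$ be the supremum of $r$ such that $\mathbb B(r)$ lies in one of these sublevel sets. Then, as $U\to\infty$,*
$$\rho^\star(U)=\begin{cases}\Theta\big(U^{(\mu+2-2\nu)/(\mu+2)}\big),&\mu>2\nu-2,\\ O(\ln U),&\mu=2\nu-2,\\ O(1),&\mu<2\nu-2.\end{cases}$$
*In the first case, a single candidate with $\delta_1=0$ attains the order.*

*Proof.* Let $U\ge1$, and consider a descent trajectory from a certified set $\{V\le c\}$. If $c\ge1$, then $\beta(1)>0$ forces $\delta_1<2\alpha$. So, while $V\ge4^\mu$, we have $\dot V\le-\frac\alpha2V^{1+1/\mu}$, or equivalently $\frac{d}{dt}V^{-1/\mu}\ge\frac{\pi}{4T}$. It follows that
$$\lambda\|x(t)\|^2\le V(x(t))\le(4T/t)^\mu,\qquad0<t\le T.$$
This also holds when $c<1$.

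Put $t_0=TU^{-2/(\mu+2)}$. For $t\le t_0$, solving (1) backward from $t_0$ gives
$$\|x(t)\|\le C(\|x(t_0)\|+Ut_0)\le Ct_0^{-\mu/2}.$$
Since $x(T)=0$, Taylor's formula at $T$ and (2) give
$$|h^Tx(0)|\le\int_0^T\frac{t^{\nu-2}}{(\nu-2)!}|w^{(\nu-1)}(t)|\,dt\le C\int_0^Tt^{\nu-2}\max\{t,t_0\}^{-\mu/2}dt .$$
The constants do not depend on $V$, $c$ or $\delta_1$. In the three cases, the last integral is $O(t_0^{\nu-1-\mu/2})$, $O(1+\ln(T/t_0))$ and $O(1)$. These are the stated upper bounds.

Now let $\mu>2\nu-2$, so that $\eta=2/(\mu+2)<1/\nu$. Apply Lemma 2 with $s(\ell)=s_0\operatorname{sech}(\eta\ell)$ and $s_0$ small. Integration gives $c(\ell)=e^{\mu\eta\ell}=e^{2(1-\eta)\ell}$. If $V(x)=c(\ell)$, then (7) gives
$$\|x\|^2\le4a_2^2s_0^2e^{2(1-\eta)\ell}=4a_2^2s_0^2V(x).$$
Hence $V\ge\lambda\|x\|^2$ for small $s_0$. For $U=e^\ell\ge1$, the inner radius in (7) is at least $a_1s_0^\nu U^{1-\eta\nu}$, as required. ∎

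**Remark 2.** The experiments in [1], which concern a nonlinear plant, use $\mu=2$. With this exponent and a quadratic lower bound, the certified radius grows at most logarithmically for the double integrator. For the triple integrator it is bounded, however strong the actuator is.

## IV. Closed-loop Domain under Input Constraints

A trajectory may start outside every certified set, let $V$ increase for a while, and still arrive on time. We now account for such trajectories. Let (1) have one input, and write $B=b$. At a state with $V(x)>0$, the QP of [1] is
$$\begin{aligned}\min_{v,\delta_1}\quad&\tfrac12p_uv^2+\tfrac12p_1\delta_1^2+q_1\delta_1\\ \text{s.t.}\quad&|v|\le U,\\&\nabla V^T(Ax+bv)\le\delta_1V-\alpha V^{1+1/\mu}-\alpha V^{1-1/\mu}.\end{aligned}\tag{8}$$
We allow the positive weights to depend on $x$, but not on $U$.

**Lemma 3.** *The optimal input of (8) is $\operatorname{sat}_U(k(x))$, where $k(x)$ is the optimal input without the constraint $|v|\le U$.*

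*Proof.* Minimizing over $\delta_1$ leaves a strictly convex, coercive function of the scalar $v$. Its minimizer on an interval is the point nearest to its global minimizer. ∎

We therefore study
$$\dot x=Ax+b\operatorname{sat}_U(k(x)).\tag{9}$$
Fix a bounded goal set $S_G$. Let $\mathcal R(U,T)$ be the set of states from which some solution of (9) meets $S_G$ by time $T$, and let $\mathcal R(U,\infty)=\bigcup_T\mathcal R(U,T)$.

**Theorem 4.** *Let $(A,b)$ be controllable with $n\ge2$, and let $k$ be semialgebraic. Suppose that, outside a bounded set, $k$ is continuous and*
$$\nabla V(x)^T(Ax+bk(x))\le-aV(x)^q\tag{10}$$
*for some $a>0$, $q>1$ and some positive, radially unbounded $C^1$ function $V$. Then, for every finite $T$,*
$$\operatorname{vol}\mathcal R(U,T)=o(U^n)\qquad(U\to\infty).$$
*If all eigenvalues of $A$ have positive real part, then also $\operatorname{vol}\mathcal R(U,\infty)=o(U^n)$.*

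The proof is in Appendix II. It shows that, on the scale $\|x\|\sim U$, the feedback becomes a relay. Inequality (10) prevents this relay from having attracting sliding modes, or any switching that contracts volume.

Under the spectral condition, the whole domain of attraction has volume $o(U^n)$. By scaling, any clipped stabilizing *linear* feedback has a domain of attraction of volume proportional to $U^n$. For large $U$, the fixed-time design is thus worse by an unbounded factor.

**Remark 3.** Theorem 4 does not require $V$ to be semialgebraic. For (8), the feedback $k$ is semialgebraic, and continuous where $V>0$, if $\mu$ is rational, $V$ is a semialgebraic candidate, and the weights are continuous and semialgebraic. Condition (10) then holds if the slack of the QP without input bounds is bounded above.

This last property depends on the weights. It holds, for example, if $p_1,q_1$ are constant and $p_u=1/(1+k_0^2)$, where the feedback $k_0$ satisfies the Lyapunov constraint with $\delta_1=0$. Indeed, the feasible pair $(k_0,0)$ then costs at most $1/2$.

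**An example with two inputs**: The single-input assumption cannot be dropped. Consider
$$\dot x_1=x_2,\qquad\dot x_2=2u_1+u_2,$$
$$u_1=-\operatorname{sat}_U(x_1^3),\qquad u_2=-\operatorname{sat}_U(x_2|x_2|^{1/2}),$$
with $S_G=\mathbb B(1)$. Where both inputs saturate, this is the twisting controller [15].

Without clipping, the loop is globally asymptotically stable by LaSalle's principle, applied to $x_1^4+x_2^2$. It is homogeneous of degree one with weights $(1,2)$. By Rosier's theorem [16], such a system has a $C^1$ homogeneous strict Lyapunov function. This gives (10) for all $x\neq0$, so the unclipped loop reaches $S_G$ in uniformly bounded time.

Set $x_1=U^{1/3}z_1$ and $x_2=U^{2/3}z_2$, and use the time $U^{1/3}t$. The clipped loop becomes the same loop with $U=1$. Define
$$H=\tfrac12z_2^2+2\int_0^{z_1}\operatorname{sat}_1(r^3)\,dr,\qquad W=H^{3/2}+\tfrac14z_1z_2 .$$
We have $H'=-|z_2|\min\{1,|z_2|^{3/2}\}$ and $\frac32H^{1/2}\ge|z_2|$. Therefore
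$$W'\le-\tfrac34z_2^2+|z_2|-\tfrac14|z_1|+\tfrac12\le1-\tfrac18H .$$
For large $H$, the function $W$ is comparable to $H^{3/2}$. So a fixed sublevel set of $H$ is reached in rescaled time $O(H(0)^{1/2})$. By LaSalle's principle and compactness, a further bounded time brings the state to a sublevel set of $H$ on which no clipping occurs.

If $U\ge1$ and $\|x(0)\|\le U$, then $H(0)\le\frac52U^{2/3}$. These two phases then take bounded original time, and the unclipped loop completes the motion. Hence $\mathbb B(U)\subset\mathcal R(U,T)$ for one $T$ and all $U\ge1$. By Corollary 1, no single candidate can certify this growth.

## V. Conclusion

For controllable linear systems with $\operatorname{rank}B<n$, we characterized up to a constant factor how the radius certified by one Lyapunov function can grow with the input bound. We also found the optimal growth exponent under a quadratic lower bound. For one input and $n\geq 2$, we showed that continuous semialgebraic feedbacks satisfying a fixed-time Lyapunov inequality retain a vanishing fraction of the controllable set after clipping.

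Two questions remain open. We have only an upper bound at the critical exponent $\mu=2\nu-2$, and Theorem 4 gives no rate of decay.

## Appendix I. Proof of Lemma 2

Pass to Brunovský form by $z=Sx$ and $u=K_0z+K_1v$. Then $\dot z=Jz+Ev$ consists of integrator chains of length at most $\nu$. Let $r_i\in\{1,\dots,\nu\}$ be the number of integrations between the input and $z_i$. Put $\Gamma=\operatorname{diag}(r_i)$ and $\Delta_s=\operatorname{diag}(s^{-r_i})$. Then
$$\Delta_sJ=s^{-1}J\Delta_s,\qquad\Delta_sE=s^{-1}E.\tag{11}$$

The diagonal matrices $G_\pm=I\pm\eta\Gamma$ are positive definite. We claim that there are $Q\succ0$ and $\gamma>0$ with
$$G_\pm Q+QG_\pm\succ0,\qquad JQ+QJ^T-2\gamma EE^T\prec0 .$$
It suffices to treat one chain, say of length $d$. Take $Q$ symmetric and tridiagonal, and choose
$$Q_{11},\ -Q_{12},\ Q_{22},\ -Q_{23},\ \dots,\ Q_{dd},\ \gamma$$
in this order, each sufficiently large. The entry $Q_{ii}$ enters the leading $i\times i$ blocks of $Q$ and $G_\pm Q+QG_\pm$ only in their last diagonal position. Likewise $Q_{i,i+1}$, or $-\gamma$ when $i=d$, enters the leading $i\times i$ block of the remaining matrix only in that position. The other entries of these blocks are already fixed, so the claim follows by induction with Schur complements.

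Put $P=Q^{-1}$, $F=-\gamma E^TP$ and $\|\zeta\|_P^2=\zeta^TP\zeta$. For some $a_0>0$,
$$\zeta^TP(J+EF)\zeta\le-a_0\|\zeta\|_P^2,\qquad\zeta^TPG_\pm\zeta\ge a_0\|\zeta\|_P^2.\tag{12}$$
Keeping $F$ fixed, multiply $P$ by a constant so that
$$\|K_0z+K_1F\Delta_sz\|_\infty\le\|\Delta_sz\|_P\qquad\text{for all }z\text{ and }0<s\le1.\tag{13}$$
Let $\varepsilon=\min\{1,a_0T/2\}$. Since $s(\ell+r)\ge s(\ell)e^{-\eta|r|}$, we have $s(\ell)\le\eta\|s\|_1/2\le1$.

For $z\ne0$, let $\zeta=\Delta_{s(\ell)}z$ and $\psi(\ell,z)=\ln\|\zeta\|_P-\ell$. By (12) and $G_++G_-=2I$,
$$-\partial_\ell\psi=\frac{\zeta^TP\big(I+(s'/s)\Gamma\big)\zeta}{\|\zeta\|_P^2}\in[a_0,2].$$
Thus $\psi=0$ has a unique root $\ell(z)$. It is $C^1$, and tends to $-\infty$ as $z\to0$ and to $+\infty$ as $\|z\|\to\infty$. So $V=c(\ell(z))$, with $V(0)=0$, is a candidate, and
$$\{V\le c(\ell)\}=\{x:\|\Delta_{s(\ell)}Sx\|_P\le e^\ell\}.$$
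The bounds $s^{-1}\|z\|\le\|\Delta_sz\|\le s^{-\nu}\|z\|$ give (7).

Choose $v=F\Delta_{s(\ell(z))}z$. By (13), $\|u\|_\infty\le e^{\ell(z)}$, which is at most $e^\ell$ on $\{V\le c(\ell)\}$. By (11) and (12), $\dot\ell\le-a_0/(2s(\ell))$. The angle $\arctan V^{1/\mu}$ therefore has derivative at most $-\pi a_0/(4\|s\|_1)\le-\pi/(2T)$. This is the inequality
$$\dot V\le-\alpha V^{1+1/\mu}-\alpha V^{1-1/\mu}.\qquad∎$$

## Appendix II. Proof of Theorem 4

We use three standard facts about semialgebraic sets.

- Finite families of them admit compatible $C^2$ cell decompositions [17].
- A nonempty one satisfies $\dim(\overline S\setminus S)<\dim S$ [17].
- If $S\subset\mathbb R^n$ is bounded and $\dim S\le n-2$, its $r$-neighborhood has volume $O(r^2)$ as $r\to0$ [18].

**Lemma 4.** *Let a semialgebraic function $g$ on $\mathbb R^d\times(1,\infty)$ and a finite semialgebraic partition of this set be given. Outside a closed semialgebraic set of dimension less than $d$, each point of $\mathbb R^d$ has a neighborhood $W$ with two properties. For some $U_0$, the set $W\times(U_0,\infty)$ lies in one piece of the partition. As $U\to\infty$, $g(\cdot,U)$ converges uniformly on $W$ to a continuous function with values in $[-\infty,\infty]$.*

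*Proof.* Use the variable $\epsilon=1/U$, and replace $g$ by $g/(1+|g|)$. Refine the partition into cells on which $g$ is continuous. The closures of the non-open cells meet $\{\epsilon=0\}$ in dimension less than $d$. Elsewhere the first property holds, and the cluster set of $g$ at $(y,0)$ is an interval. The closure of the graph of $g$ meets $\{\epsilon=0\}$ in dimension at most $d$. Hence that interval is a point, outside a closed set of dimension less than $d$. There $g$ extends continuously to $\epsilon=0$. ∎

*Step 1: Rescaling.* Choose linear coordinates with $b=e_n$. Put $y=x/U=(y',y_n)$, $k_U(y)=k(Uy)/U$ and $f_\pm(y)=Ay\pm b$. The *clipped* and *unclipped* systems are
$$\dot y=Ay+b\operatorname{sat}_1(k_U(y)),\qquad\dot y=Ay+bk_U(y).$$
Let $K$ be compact with $0\notin K$. By (10), for large $U$ an unclipped solution can remain in $K$ for a time at most
$$\frac{(\min_{UK}V)^{1-q}}{a(q-1)}=o(1).\tag{14}$$

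*Step 2: The limiting relay.* Let $O_\pm$ be the set of $y\neq0$ near which $k_U\to\pm\infty$ uniformly, and put $\sigma=\pm1$ on $O_\pm$. These sets are open and semialgebraic. They are cones, because $k_U(ry)=rk_{rU}(y)$ for $r>0$. Let $\Sigma$ be the complement of their union.

The closed cone $\Sigma$ has dimension less than $n$. Otherwise Lemma 4 would give a ball, away from the origin, on which $k_U$ stays bounded. An unclipped solution from its center would contradict (14).

Moreover,
$$\sigma(y)\le\sigma(y+rb)\quad\text{if }r>0,\ \ y,\,y+rb\notin\Sigma,\ \ 0\notin[y,y+rb].\tag{15}$$
If not, take a thin cylinder around this segment. For large $U$ the unclipped field points inward on both end faces, while $\dot y'$ is bounded independently of $U$. A solution from the midpoint again contradicts (14).

Choose a closed semialgebraic $Z\subset\Sigma$, with $0\in Z$ and $\dim Z\le n-2$, outside which $\Sigma$ is a $C^2$ hypersurface transversal to both $f_+$ and $f_-$. Including the origin uses $n\ge2$. To see that transversality can be arranged, suppose that $f_+$ or $f_-$ is tangent on an open piece of the hypersurface. Tangent spaces of a cone are constant along rays, so $Ay$ and $b$ are then separately tangent there. So are their iterated Lie brackets $\pm A^ib$, contrary to controllability.

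*Step 3: No trapping near $\Sigma$.* We claim that $Z$ can be enlarged, keeping the properties above, so that each $\bar y\in\Sigma\setminus Z$ has a neighborhood $W$ with the following property. During one stay in $W$, a clipped solution spends time at most $C\delta+o(1)$ within distance $\delta$ of $\Sigma$. Here $o(1)$ refers to $U\to\infty$ and is uniform over solutions.

If $f_+$ and $f_-$ point to the same side of $\Sigma$ at $\bar y$, so do their convex combinations, and the claim is immediate. Otherwise $b$ is transversal, and $\Sigma$ is locally a graph $y_n=\xi(y')$.

Take a cell decomposition in the variables $(y',U,y_n)$ compatible with
$$\{k_U>1\},\qquad\{k_U<-1\},\qquad\{|k_U|\le1\}.$$
Over each open base cell it consists of finitely many ordered graphs $y_n=\xi_i(y',U)$ and the bands they bound. Apply Lemma 4 to the base cells, the $\xi_i$ and their $y'$-derivatives, extending these functions by zero. Add to $Z$ the closures of the following sets:

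- the points of $\Sigma\setminus Z$ at which $b$ is transversal and $y'$ is exceptional in Lemma 4;
- the relative boundaries in $\Sigma$ of the sets $\{y\in\Sigma:y_n=\lim_{U\to\infty}\xi_i(y',U)\}$.

All have dimension at most $n-2$. Near a remaining point, each graph either stays away or converges uniformly to $\xi$. In the latter case its derivatives converge as well, and the mean value theorem identifies their limits with those of $\xi$.

Discard each graph that lies in the same one of the three sets as both adjacent bands, and merge those bands. By continuity, $k_U\equiv1$ or $k_U\equiv-1$ on each remaining graph. The clipped field there is $f_+$ or $f_-$, which for large $U$ is transversal with a fixed direction. So each graph is met at most once during a stay in $W$, and the stay consists of boundedly many visits to bands.

In a band with $|k_U|\le1$, the solution is unclipped, so the visit lasts $o(1)$ by (14). In any other band the field is $f_+$ or $f_-$, so the time within distance $\delta$ of $\Sigma$ is $O(\delta)$. This proves the claim.

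*Step 4: The limiting flow.* Let $y(\cdot)$ be a uniform limit of clipped solutions as $U\to\infty$, with $y(0)\notin\Sigma$. Off $\Sigma$ it satisfies $\dot y=Ay+\sigma(y)b$. By Step 3, it spends zero time on $\Sigma\setminus Z$.

Suppose that it arrives at a point of $\Sigma\setminus Z$. Let $\mathbf n$ be the normal pointing away from the side of arrival, and let $f_{\rm in},f_{\rm out}$ be the fields on the two sides. Transversality and (15) give
$$\mathbf n^Tf_{\rm in}>0,\qquad\mathbf n^T(f_{\rm out}-f_{\rm in})=(\sigma_{\rm out}-\sigma_{\rm in})\,\mathbf n^Tb\ge0.\tag{16}$$
Thus $y$ crosses immediately. All crossings near a given point of $\Sigma\setminus Z$ have the same direction, so they cannot accumulate there. Until it first meets $Z$, the curve $y$ is therefore the uniquely determined concatenation of arcs of $f_\pm$ from $y(0)$. Denote this *relay trajectory*, before it meets $Z$, by $\Phi_t(y(0))$.

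On the open set where it is defined and takes values off $\Sigma$, the map $\Phi_t$ is $C^1$. It is injective, because arcs and crossings can be retraced. Each crossing contributes to its derivative the matrix
$$I+\frac{(f_{\rm out}-f_{\rm in})\mathbf n^T}{\mathbf n^Tf_{\rm in}},$$
whose determinant is at least one by (16). Hence $\det D\Phi_t\ge e^{t\operatorname{tr}A}$. For every measurable $S$, it follows that
$$\operatorname{vol}\{y_0:\Phi_t(y_0)\in S\setminus\Sigma\}\le e^{-t\operatorname{tr}A}\operatorname{vol}S.\tag{17}$$

*Step 5: Almost no relay trajectory meets $Z$.* Fix $M$ and $T$. Let $N_T$ be the set of points of $\mathbb B(M)\setminus\Sigma$ whose relay trajectory meets $Z$ by time $T$. It is relatively closed, hence measurable. These trajectories stay in a fixed ball and have speed at most some $C_2$.

Let $Z_r$ be the $r$-neighborhood of the part of $Z$ in that ball. A trajectory from $N_T\setminus Z_r$ spends time at least $r/C_2$ in $Z_r\setminus\Sigma$ before meeting $Z$. Fubini's theorem and (17) give
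$$\frac r{C_2}\operatorname{vol}(N_T\setminus Z_r)\le\operatorname{vol}Z_r\int_0^Te^{-t\operatorname{tr}A}dt=O(r^2).$$
Letting $r\to0$ shows that $\operatorname{vol}N_T=0$.

*Step 6: Conclusion.* For $U\ge1$, the sets $U^{-1}\mathcal R(U,T)$ lie in one ball $\mathbb B(M)$. Let $L$ be the compact set of limits of sequences $y_j\in U_j^{-1}\mathcal R(U_j,T)$ with $U_j\to\infty$. By the Arzelà–Ascoli theorem, each point of $L$ starts a limit trajectory that reaches $0\in Z$ by time $T$. Thus $L\subset\Sigma\cup N_T$ has measure zero. Every neighborhood of $L$ contains $U^{-1}\mathcal R(U,T)$ for all large $U$. This proves the first assertion.

Now let all eigenvalues of $A$ have positive real part. Then $\|e^{-At}\|$ is bounded and integrable on $[0,\infty)$. So there is $M$ such that, for $U\ge1$, every clipped solution that meets $U^{-1}S_G$ lies in $\mathbb B(M)$ until it does.

Define $L$ as before, using $\mathcal R(U,\infty)$, and fix $T>1$. A point of $L\setminus(\Sigma\cup N_T)$ has a relay trajectory that stays in $\mathbb B(M)$ on $[0,T]$ and is off $\Sigma$ at almost all times. Integrating (17) over $[T-1,T]$ gives
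$$\operatorname{vol}L\le e^{-(T-1)\operatorname{tr}A}\operatorname{vol}\mathbb B(M).$$
Since $\operatorname{tr}A>0$ and $T$ is arbitrary, $\operatorname{vol}L=0$. The second assertion follows in the same way as the first. ∎
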